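\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\title{\LARGE\bf Two Fixed Barriers Suffice:\\
A Short Proof of the Sample Complexity of Online SyncMBQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning can update its value estimates while the
model is still being learned. Lim, Lee and Lee bounded the sample complexity
of one such algorithm, synchronous model-based $Q$-learning, through a switched
system analysis. We give a short, self-contained proof of their theorem, for
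every step size in $(0,1]$ and every accuracy. The iterates are trapped by two
fixed shifts of the optimal $Q$-function, and the probabilistic part reduces
to showing that a random walk with negative drift stays negative. With a
different pair of barriers, the same proof also removes one factor of the
effective horizon.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent can use an observed transition in two
ways. A model-free method such as $Q$-learning~\cite{watkins} corrects one
value and then discards the transition. A model-based method adds it to an
estimate of the environment, through which it affects every later update.

Synchronous model-based $Q$-learning (SyncMBQ), studied by Lim, Lee and
Lee~\cite{lll}, is of the second kind. After each sample it refreshes the
empirical model and takes one damped step of value iteration in that model.
The main theorem of~\cite{lll} states that, under i.i.d.\ sampling,
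\begin{equation}\label{eq:rate}
 \tO\left(\frac{1}{(1-\gamma)^4\eps^2d_{\min}}+\frac{1}{(1-\gamma)\alpha}\right)
\end{equation}
samples\footnote{Logarithmic factors are omitted in $\tO(\cdot)$.} give an
$\eps$-accurate estimate of the optimal $Q$-function $Q^*$ with probability at
least $1-\delta$. Here $\gamma$ is the discount factor, $\alpha$ is the step
size, and $d_{\min}$ is the least sampling probability of a state-action pair.

That proof, the only one of which we are aware, estimates the \emph{size} of
the model error and propagates it through two comparison systems. We need only
a \emph{sign}: the empirical Bellman operator should move $Q^*+\eps/2$ down
and $Q^*-\eps/2$ up. An average has the same sign as the corresponding sum, so
the random visit counts never have to be estimated. The contributions are the
following.
\begin{enumerate}
\item We prove~(\ref{eq:rate}) from two short lemmas, an induction and a
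Chernoff bound. From probability theory we use only independence, Markov's
inequality and the union bound. No result of~\cite{lll} is used.
\item Theorem~\ref{thm:main} contains the theorem of~\cite{lll}, including the
explicit constants in its proof. It also holds for all later iterates at once,
for every $\eps>0$, and with or without a data collection stage.
\item As a supplement, we show that quadratic barriers improve
$(1-\gamma)^{-4}$ to $(1-\gamma)^{-3}$ (Theorem~\ref{thm:sharp}). The proof
of~(\ref{eq:rate}) does not depend on this part.
\end{enumerate}

\noindent\textbf{Related works on model-free Q-learning:}
Arguments based on monotonicity and sup-norm contraction go back at least to
Tsitsiklis~\cite{tsitsiklis}. The switched system approach followed
in~\cite{lll} is due to Lee and He~\cite{leehe}. Wainwright~\cite{wainwright}
proved a deterministic sandwich bound for iterations with time-varying
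monotone contractive operators, in which the noise is evaluated only at $Q^*$.
Lemma~\ref{lem:trap} rests on the same properties of the operators, but uses
fixed barriers where~\cite{wainwright} uses auxiliary processes driven by the
noise. The $(1-\gamma)^{-4}$ rate of synchronous $Q$-learning is known to be
tight~\cite{liq}.

\noindent\textbf{Related works on model-based Q-learning:}
With a fixed model and a prescribed number of samples per pair, a textbook
argument obtains the $(1-\gamma)^{-4}$ rate from contraction and Hoeffding's
inequality at the optimal value function~\cite{ajks,hardt}. The noise term
of~\cite{lll} is also evaluated there, and we retain this idea of testing the
model only on nonrandom functions. To carry the textbook argument over to
SyncMBQ, one must in addition control the random number of samples per pair.
The sign argument removes that step. Bounding a value function by sub- and
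supersolutions of the Bellman equation is classical~\cite{puterman}, as is the
exponential moment method~\cite{chernoff}.

With a generative model, Azar, Munos and Kappen~\cite{azar} identified the
minimax rate $|\gS||\gA|(1-\gamma)^{-3}\eps^{-2}$, up to logarithms, by a total
variance argument. Refinements include~\cite{aky,libreak} and the Bellman
residual bracketing of Zurek and Chen~\cite{zurek}. The idea behind
Theorem~\ref{thm:sharp}, to absorb the variance in a correction that is
quadratic in the optimal value, is adapted from the quasi-optimism analysis of
Lee and Oh~\cite{leeoh} for episodic RL. A related quadratic expression
controls the accumulated variance in~\cite{chen}.

\section{Preliminaries}

\subsection{Markov decision process}

Let $\gS$ and $\gA$ be finite sets of states and actions, $\mathcal P$ a
transition kernel, $\mathcal R:\gS\times\gA\times\gS\to[-1,1]$ a reward
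function, and $\gamma\in(0,1)$ a discount factor. We abbreviate
\[
 \beta:=1-\gamma
\]
and write $z=(s,a)$ for a state-action pair. The value $Q^*(z)$ is the largest
expected discounted return attainable from $z$. Thus
$\|Q^*\|_\infty\le1/\beta$, and $Q^*$ satisfies the Bellman equation
\[
 Q^*(z)=\sum_{s'}\mathcal P(z,s')
 \Bigl(\mathcal R(z,s')+\gamma\max_aQ^*(s',a)\Bigr).
\]

\subsection{Overview of Q-learning}

The sampling model is that of~\cite{lll}. The samples $(z_i,s_i')$, $i\ge1$,
are i.i.d., with $z_i\sim d$, $s_i'\sim\mathcal P(z_i,\cdot)$ and reward
$r_i:=\mathcal R(z_i,s_i')$. We assume $d_{\min}:=\min_zd(z)>0$. For a function
$Q$ on $\gS\times\gA$, the $i$-th sample defines a target and a temporal
difference error,
\begin{align*}
 y_i(Q)&:=r_i+\gamma\max_aQ(s_i',a),\\
 \Delta_i(Q)&:=y_i(Q)-Q(z_i).
\end{align*}
$Q$-learning moves the single entry $Q(z_i)$ toward $y_i(Q)$. In this notation
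the Bellman equation reads
\begin{equation}\label{eq:bellman}
 \E[y_i(Q^*)\mid z_i=z]=Q^*(z).
\end{equation}

\section{Synchronous Model-based Q-learning}

We recall the algorithm, state the two lemmas, and combine them. All proofs
are in Appendix~\ref{app:proofs}.

\begin{algorithm}
\caption{SyncMBQ~\cite{lll}}\label{alg}
\begin{algorithmic}[1]
\State Fix $\alpha\in(0,1]$, an integer $m\ge0$, and $Q_1$.
\For{$k=1,2,\dots$}
\State Add $(z_k,s_k',r_k)$ to the data, giving $T_k$ in~(\ref{eq:T}).
\State If $k\le m$, set $Q_{k+1}=Q_k$.
\State If $k>m$, set $Q_{k+1}=(1-\alpha)Q_k+\alpha T_kQ_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Model-based approach}

Let $N_k^z$ count the indices $i\le k$ with $z_i=z$. Let $\hat R_k(z)$ and
$\hat P_k(z,\cdot)$ be the mean reward and the next-state frequencies over
these indices. The Bellman operator of this model averages past targets:
\begin{align}
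 (T_kQ)(z)&:=\hat R_k(z)+\gamma\sum_{s'}\hat P_k(z,s')\max_aQ(s',a)\nonumber\\
 &\phantom{:}=\frac1{N_k^z}\sum_{i\le k:\,z_i=z}y_i(Q).\label{eq:T}
\end{align}
As in~\cite{lll}, the model is initialized at zero, so $(T_kQ)(z)=0$ when
$N_k^z=0$. The first $m$ steps of Algorithm~\ref{alg} form the data collection
stage. Its length in~\cite{lll}, rounded up, is
\begin{equation}\label{eq:m}
 m=\bigl\lceil d_{\min}^{-1}\ln(2|\gS||\gA|/\delta)\bigr\rceil,
\end{equation}
but our argument allows any $m\ge0$.

For all $Q,Q'$ and every constant $b\ge0$,
\begin{gather}
 \|T_kQ\|_\infty\le1+\gamma\|Q\|_\infty,\label{eq:bounded}\\
 Q\le Q'+b\ \Longrightarrow\ T_kQ\le T_kQ'+\gamma b.\label{eq:monotone}
\end{gather}
Indeed, each $y_i$ has these two properties, averaging preserves them, and
they are trivial at an unvisited pair. They therefore hold on every sample
path.

\subsection{Barrier perspective on SyncMBQ}

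Fix $\eps>0$. By \emph{barriers} we mean nonrandom functions $U_-,U_+$ with
\begin{equation}\label{eq:barriers}
 Q^*-\eps/2\le U_-\le Q^*\le U_+\le Q^*+\eps/2.
\end{equation}
For the main theorem they are simply $U_\pm=Q^*\pm\eps/2$. Consider the event
that the model pushes both barriers inward from time $n$ on:
\[
 \gE_n:=\{T_kU_+\le U_+\text{ and }T_kU_-\ge U_-\text{ for all }k\ge n\}.
\]
On this event, any excess of the iterate beyond the barriers decays
geometrically. Put $B:=\max\{\|Q_1\|_\infty,1/\beta\}$.

\begin{lemma}\label{lem:trap}
Let $U_\pm$ be barriers and let $n>m$. On $\gE_n$, every $k\ge n$ satisfies
\[
 \|Q_k-Q^*\|_\infty\le\eps/2+2B(1-\alpha\beta)^{k-n}.
\]
\end{lemma}
See Appendix~\ref{app:trap} for the proof.

\subsection{Concentration inequality for the barriers}

Multiplying~(\ref{eq:T}) by the visit count gives
\begin{equation}\label{eq:walk}
 N_k^z\,(T_kU-U)(z)=\sum_{i=1}^k\mathbf 1\{z_i=z\}\,\Delta_i(U),
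\end{equation}
which also holds when $N_k^z=0$. For nonrandom $U$, the right side is a random
walk with i.i.d.\ steps. It has no drift at $U=Q^*$. Adding a constant $c$ to
$U$ subtracts $\beta c$ from $\Delta_i(U)$, so the walk drifts down at
$Q^*+\eps/2$ and up at $Q^*-\eps/2$. These are the signs that $\gE_n$ requires.

\begin{lemma}\label{lem:walk}
Let $U_\pm=Q^*\pm\eps/2$ and
\begin{equation}\label{eq:K}
 K:=\frac1{d_{\min}}\left(4+\frac{16}{\beta^4\eps^2}\right).
\end{equation}
Then $\sP[\gE_n^c]\le2|\gS||\gA|Ke^{-n/K}$ for every $n\ge1$.
\end{lemma}
See Appendix~\ref{app:walk} for the proof.

\subsection{Sample complexity of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$, $\eps>0$ and $\delta\in(0,1)$, and define $K$
by~(\ref{eq:K}). With probability at least $1-\delta$, the bound
$\|Q_k-Q^*\|_\infty\le\eps$ holds simultaneously for all
\begin{equation}\label{eq:threshold}
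 k\ge m+\left\lceil K\ln\frac{2|\gS||\gA|K}{\delta}\right\rceil
 +\frac1{\alpha\beta}\ln^+\frac{4B}{\eps}.
\end{equation}
In particular, the sample complexity is~(\ref{eq:rate}) when $m$ is given
by~(\ref{eq:m}) and $\eps$ lies in the range of~\cite[Theorem~1]{lll}, namely
$\eps^2\le36\beta^{-2}\min\{12,3\gamma^2\beta^{-2}\}$.
\end{theorem}
See Appendix~\ref{app:main} for the proof. The argument in~\cite{lll} uses
eleven lemmas, and Table~\ref{tab} shows what becomes of its steps.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{p{0.53\linewidth}p{0.35\linewidth}}
\toprule
\textbf{Step in~\cite{lll}}&\textbf{In this paper}\\
\midrule
Visiting every pair, and conditioning on that event&Not needed\\
Switched system and two comparison systems&Induction in Lemma~\ref{lem:trap}\\
Boundedness of the iterates&Kept, in Lemma~\ref{lem:trap}\\
Hoeffding bounds for rewards and for transitions, conditioned on visit counts
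and then averaged&One exponential moment in Lemma~\ref{lem:walk}\\
Unrolling matrix products and splitting the noise sum&Not needed\\
\bottomrule
\end{tabular}
\caption{The two proofs of the bound~(\ref{eq:rate}).}\label{tab}
\end{table}

\begin{remark}
Nothing is lost in the constants or logarithms. The boundedness lemma
of~\cite{lll} requires $\|Q_1\|_\infty\le1/\beta$, so that $B=1/\beta$, and the
sufficient conditions derived there include
\begin{align*}
 k-m&\ge2+\frac{1152}{\beta^4\eps^2d_{\min}}\ln\frac{24k|\gS||\gA|}{\delta},\\
 k-m&\ge\frac4{\alpha\beta}\ln\frac6{\beta^2\eps}.
\end{align*}
In the range of~\cite{lll} we have $K\le448/(\beta^4\eps^2d_{\min})$, so the
first condition forces $k\ge K$. The two conditions then make each of the last
two terms of~(\ref{eq:threshold}) at most $(k-m)/2$, and hence
imply~(\ref{eq:threshold}).
\end{remark}

The shape of the barriers enters the proof only through one exponential
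moment. Bending them improves that estimate, and with it the rate.

\begin{theorem}\label{thm:sharp}
If $0<\eps\le2/\beta$, the first assertion of Theorem~\ref{thm:main} also holds
with $K=128/(\beta^3\eps^2d_{\min})$. For $m$ as in~(\ref{eq:m}), the sample
complexity is therefore
\[
 \tO\left(\frac1{(1-\gamma)^3\eps^2d_{\min}}+\frac1{(1-\gamma)\alpha}\right).
\]
\end{theorem}
See Appendix~\ref{app:sharp} for the proof. The first term dominates when
$\alpha\ge\beta^2\eps^2d_{\min}$. Under uniform sampling it has the order of
the lower bound of~\cite{azar}, up to logarithms. That lower bound is relevant
here because a generative model can simulate i.i.d.\ sampling.

\section{Conclusion}

The sample complexity of SyncMBQ follows from the signs of the empirical
Bellman residuals at two fixed functions. Constant shifts of $Q^*$ recover the
theorem of Lim, Lee and Lee, and quadratic corrections give the minimax
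dependence on the horizon. Since Lemma~\ref{lem:trap} assumes nothing about
how the data arise, an extension to other sampling models would require only a
counterpart of Lemma~\ref{lem:walk}.

\appendices

\section{Notations}

Inequalities between functions are entrywise, and a scalar added to a function
is added to each entry. We write $\mathbf 1\{\cdot\}$ for an indicator and
$\ln^+x:=\max\{\ln x,0\}$. A formula containing $\pm$ is read with all upper
signs or with all lower signs.

\section{Technical inequalities}

Two standard calculus facts are used:
\begin{align}
 e^t&\le1+t+t^2&&(t\le1),\label{eq:exp}\\
 e^{t-t^2}&\le1+t&&(t\ge-1/2).\label{eq:log}
\end{align}
The functions $(1+t+t^2)e^{-t}$ and $\ln(1+t)-t+t^2$ have derivatives
$t(1-t)e^{-t}$ and $t(1+2t)/(1+t)$. On the stated ranges both functions are
thus smallest at $t=0$, which proves the inequalities. The second, familiar
from~\cite{cms}, is needed only for Theorem~\ref{thm:sharp}.

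\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:trap}}\label{app:trap}

\begin{proof}
Since $1+\gamma B\le B$, the update preserves the bound $\|Q_k\|_\infty\le B$
by~(\ref{eq:bounded}). Hence $\|Q_n-Q^*\|_\infty\le2B$. With
$b_k:=2B(1-\alpha\beta)^{k-n}$, it follows that
\begin{equation}\label{eq:trap}
 U_--b_k\le Q_k\le U_++b_k
\end{equation}
holds at $k=n$. If it holds at some $k\ge n$, then~(\ref{eq:monotone}) and the
definition of $\gE_n$ give
\[
 U_--\gamma b_k\le T_kQ_k\le U_++\gamma b_k.
\]
Average these two displays with weights $1-\alpha$ and $\alpha$. As
$(1-\alpha+\alpha\gamma)b_k=b_{k+1}$, the result is~(\ref{eq:trap}) at $k+1$.
So~(\ref{eq:trap}) holds for all $k\ge n$, and the lemma follows
from~(\ref{eq:barriers}).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

\begin{proof}
Fix a pair $z$ and a sign, and define the i.i.d.\ variables
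\begin{equation}\label{eq:Y}
 Y_i:=\pm\beta\,\mathbf 1\{z_i=z\}\,\Delta_i(U_\pm).
\end{equation}
On $\{z_i=z\}$ we have $Y_i=\pm X-\theta$, where $X:=\beta\Delta_i(Q^*)$ and
$\theta:=\beta^2\eps/2$. By~(\ref{eq:bellman}), $X$ is the variable
$\beta y_i(Q^*)\in[-1,1]$ minus its conditional mean. Given $z_i=z$, it
therefore has mean zero and variance at most one, and $|X|\le2$. Consequently
\[
 Y_i\le2,\quad \E Y_i=-d(z)\theta,\quad \E Y_i^2\le d(z)(1+\theta^2).
\]
Take $\lambda:=\theta/(2+2\theta^2)\le1/4$. Applying~(\ref{eq:exp}) to
$\lambda Y_i$ yields
\begin{equation}\label{eq:mgf}
 \E e^{\lambda Y_i}\le1-\frac{d(z)\theta^2}{4(1+\theta^2)}\le1-\frac1K.
\end{equation}

By Markov's inequality and independence,
$\sP[Y_1+\dots+Y_k\ge0]\le(1-1/K)^k$. If instead $Y_1+\dots+Y_k<0$,
then~(\ref{eq:walk}) forces $N_k^z>0$ and $\pm(T_kU_\pm-U_\pm)(z)<0$, as
$\gE_n$ requires. A union bound over pairs, signs and times gives
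\[
 \sP[\gE_n^c]\le2|\gS||\gA|\sum_{k\ge n}(1-1/K)^k\le2|\gS||\gA|Ke^{-n/K}.
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $n>m$ be the sum of the first two terms on the right
of~(\ref{eq:threshold}). Lemma~\ref{lem:walk} gives $\sP[\gE_n]\ge1-\delta$. On
$\gE_n$, Lemma~\ref{lem:trap} gives
\[
 \|Q_k-Q^*\|_\infty\le\eps/2+2Be^{-\alpha\beta(k-n)}\le\eps
\]
for every $k$ satisfying~(\ref{eq:threshold}).

In the range of~\cite{lll} we have $\beta^4\eps^2\le108$, so
$1/d_{\min}\le K\le448/(\beta^4\eps^2d_{\min})$. With $m$ as in~(\ref{eq:m}),
the threshold~(\ref{eq:threshold}) is then of the order~(\ref{eq:rate}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Put $\eta:=\beta\eps/4\le1/2$ and
\[
 f_\pm(x):=x\pm\eta(2-x^2),\qquad U_\pm(z):=\frac{f_\pm(\beta Q^*(z))}{\beta}.
\]
These are barriers, since $0\le\eta(2-x^2)\le\beta\eps/2$ on $[-1,1]$. Define
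$Y_i$ by~(\ref{eq:Y}). It suffices to find $\lambda>0$ with
$\E e^{\lambda Y_i}\le1-1/K$ for the new $K$. The argument
after~(\ref{eq:mgf}) and the first paragraph of Appendix~\ref{app:main} then
apply unchanged.

Condition on $z_i=z$. Let $X:=\beta\Delta_i(Q^*)$ as before,
$q:=\beta Q^*(z)$ and $v:=\beta\max_aQ^*(s_i',a)$, so that
$q+X=\beta r_i+\gamma v$. Because $\eta\le1/2$, the function $f_\pm$ is
nondecreasing on $[-1,1]$ and commutes with the maximum over actions. Hence
\begin{align*}
 Y_i&=\pm\bigl(\beta r_i+\gamma f_\pm(v)-f_\pm(q)\bigr)\\
 &=\pm X-\eta(2\beta+\gamma v^2-q^2).
\end{align*}
Convexity of the square gives $(q+X)^2\le\beta+\gamma v^2$, and so
\[
 Y_i\le(\pm1-2\eta q)X-\eta X^2-\eta\beta.
\]
Take $\lambda:=\eta/4$ and $t:=\lambda(\pm1-2\eta q)X$. Then $t$ has
conditional mean zero, $|t|\le2\lambda|X|\le1/2$, and
$t^2\le\lambda\eta X^2$. With
$c:=\lambda\eta\beta=\beta^3\eps^2/64\le1/16$, inequality~(\ref{eq:log}) gives
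\[
 e^{\lambda Y_i}\le e^{t-t^2-c}\le(1+t)e^{-c}.
\]
Thus $\E[e^{\lambda Y_i}\mid z_i=z]\le e^{-c}\le1-c/2$, where the last step
uses~(\ref{eq:exp}). Since $Y_i=0$ when $z_i\ne z$, we conclude that
\[
 \E e^{\lambda Y_i}\le1-d(z)c/2\le1-1/K.
\]
Finally, $K\ge32/d_{\min}$, so the length~(\ref{eq:m}) of the data collection
stage is absorbed in the stated bound.
\end{proof}

\end{document}
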